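# SURE-LET Deconvolution in Redundant Frames: Learning the Shrinkage Functions at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an image with $D$ pixels, degraded by a known blur and by white Gaussian noise of known variance. It is restored by applying one shrinkage function to each subband of a redundant frame. We show that a box-constrained SURE-LET estimator, computed from the degraded image alone, performs almost as well as the best shrinkage functions for that image. The competitors are all measurable functions that are linear up to a bounded term, hard thresholds included. For bounded images, an invertible blur and a fixed filter bank in which no two coefficients are perfectly correlated, the excess mean square error is $O(D^{-1}\log^9D)$. The underlying nonasymptotic bound also covers non-invertible blurs. We then show that convex regularization admits no such guarantee in general: every method that competes with two given values of a nuclear norm parameter can suffer an excess error of order $D^{-15/16}$.

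## I. Introduction

A common way to restore a blurred and noisy image is to apply an approximate inverse filter, expand the result in a redundant wavelet frame, shrink the coefficients and resynthesize. The outcome depends on the shrinkage functions. The SURE-LET approach [3], [4] writes them as a Linear Expansion of Thresholds (LET) and selects the weights by minimizing Stein's Unbiased Risk Estimate (SURE) [2]. Pesquet, Benazza-Benyahia and Chaux [1] extended it to deconvolution in arbitrary frames and computed the variance of the risk estimate. Their work leaves two questions. How much is lost with respect to an oracle that knows the image and selects the best weights? And how much is lost by restricting the functions to a short expansion?

For denoising in an orthonormal basis, these questions are well understood. After SUREShrink [7], empirical Bayes theory showed that the best pointwise rule can be approached at a nearly parametric rate [8]–[10], including by SURE minimization [11]. That theory rests on an explicit formula for the best rule in terms of the marginal density of the coefficients. In a redundant frame, errors on different coefficients interact in the synthesis and the formula no longer gives the optimum. The functions must then be optimized jointly in the image domain, which is known to improve the results in practice [4]–[6].

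Oracle inequalities with a parametric remainder are available for combinations of affine estimators [12]–[14]. For nonlinear Lipschitz estimators, Bellec and Zhang [15] analyzed SURE-based selection through a variance identity of the type found in [1]. In general, this yields an accuracy no better than $D^{-1/2}$ per pixel.

This paper gives three results.

1. For analytic estimating functions such as those of [1], with bounded weights, SURE-LET matches the oracle weights up to $O(D^{-1}\log^2D)$ per weight. This holds for every image and for all families with polynomial size and bounded upper frame bounds, the gain of the inverse filter being bounded on the retained frequencies (Proposition 2).
2. Suppose in addition that the noise correlations stay away from one and that the image energy is polynomially bounded. Then an explicit LET competes with *all measurable* functions that are linear up to a term of bounded mean square. The remainder is proportional, up to logarithms, to the number of noise-sized intervals occupied by the noiseless coefficients, and this dependence is necessary (Propositions 4 and 5). This is our main result.
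3. Rates of this kind fail for convex variational estimators, although these are nonexpansive in denoising. The obstruction concerns every procedure, whether or not it uses SURE (Proposition 6).

To our knowledge, these results are new. Two ingredients have clear antecedents. Controlling a first derivative through derivatives of logarithmic order is a device of [9], and related arguments are applied to SURE in [11]. Our last lower bound combines a constrained risk argument in the manner of [18] with the second moment calculation for spiked matrices [17].

Section II sets out the model. Section III bounds the variance of the risk estimate, and Section IV states the oracle inequalities. Convex regularization is considered in Section V, and Section VI concludes. The longer proofs are in the appendices.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We denote by $\zeta$ a standard normal variable, by $g_\alpha$ the density of $\alpha\zeta$, and we set $g=g_1$.

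## II. Problem Statement

### A. Background

We observe $r=\widetilde h*s+n$ on a periodic grid with $D$ points. The image $s$ is deterministic, the real filter $\widetilde h$ has a known frequency response $H$, and $n$ is white Gaussian noise with known variance $\gamma$.

As in [1], we retain a nonempty set of frequencies $\mathbb Q=\{\mathbf p:|H(\mathbf p)|>\chi\}$, where $\chi\ge0$ is fixed. Let $\Pi$ be the projection onto the space $E$ of real fields with spectrum in $\mathbb Q$, and let $\underline s=\Pi s$. The vector $\eta=\Pi n/\sqrt\gamma$ is standard Gaussian on $E$. Inverse filtering on $\mathbb Q$ gives
$$\widetilde r=\underline s+A\eta,$$
where $A$ is the filter on $E$ with frequency response $\sqrt\gamma/H$.

### B. Considered nonlinear estimators

Let $(\varphi_\ell)_{1\le\ell\le L}$ be nonzero analysis vectors and $(\widetilde\varphi_\ell)_{1\le\ell\le L}$ synthesis vectors, all in $E$. The indices are partitioned into nonempty subbands $\mathbb K_1,\dots,\mathbb K_M$, and $m(\ell)$ is the subband of $\ell$. We measure each coefficient in units of its noise level:
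$$u_\ell=\frac{\varphi_\ell}{\|\varphi_\ell\|},\qquad v_\ell=\sqrt\gamma\,\|\varphi_\ell\|\,\widetilde\varphi_\ell,\qquad x_\ell=\frac{\langle r,u_\ell\rangle}{\sqrt\gamma}=\mu_\ell+\langle u_\ell,\eta\rangle .$$
Here $\mu_\ell$ is the noiseless coefficient. Estimating functions $\Theta=(\Theta_1,\dots,\Theta_M)$ define the estimator, its loss and its risk:
$$\widehat s_\Theta=\sum_{\ell=1}^L\Theta_{m(\ell)}(x_\ell)\,v_\ell,\qquad \mathcal L(\Theta)=\|\widehat s_\Theta-\underline s\|^2,\qquad \mathcal R(\Theta)=\mathsf E\,\mathcal L(\Theta).$$
The mean square error per pixel is $(\mathcal R(\Theta)+\|s-\underline s\|^2)/D$. The second term does not depend on $\Theta$, so our comparisons also hold for the full error.

For smooth $\Theta$, the risk estimate of [1], multiplied by $D$, is
$$\mathcal S(\Theta)=\|\widehat s_\Theta-\widetilde r\|^2+2\sum_\ell\Theta'_{m(\ell)}(x_\ell)\langle Au_\ell,v_\ell\rangle-\operatorname{tr}(AA^\top).$$
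Up to a term independent of $\Theta$, it equals $\mathcal L(\Theta)-2\xi(\Theta)$, where $\xi$ is the linear form
$$\xi(\Theta)=\langle A\eta,\widehat s_\Theta\rangle-\sum_\ell\Theta'_{m(\ell)}(x_\ell)\langle Au_\ell,v_\ell\rangle .\tag{1}$$

Let $B$ and $\widetilde B$ be the largest eigenvalues of $\sum_\ell\varphi_\ell\varphi_\ell^\top$ and $\sum_\ell\widetilde\varphi_\ell\widetilde\varphi_\ell^\top$. The noise level that enters our bounds is
$$\sigma^2=\gamma\max\Big\{\max_{\mathbf p\in\mathbb Q}|H(\mathbf p)|^{-2},\;B\widetilde B\Big\}.$$
For the Wiener-like construction of [1] with a tight frame, the first term attains the maximum.

In the proofs of Propositions 1–4, we divide $A$, $\underline s$ and the $v_\ell$ by $\sigma$, so that $\sigma=1$. Then $\|A\|\le1$ and $\|v_\ell\|\le1$. Moreover, $\eta\mapsto\widehat s_\Theta$ is Lipschitz with constant $\max_m\sup|\Theta_m'|$.

## III. Variance of the Risk Estimate

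The variance formula of [1] contains a term that is quadratic in the derivatives of the estimating functions. This term is typically of order $D$. For analytic functions, however, it is controlled by the energy of the synthesized image, whatever cancellations occur in the synthesis.

For $0<w\le1$, let $\mathcal A_w$ be the space of real $\Theta$ that extend holomorphically to $|\operatorname{Im}z|<w$ and have a finite norm
$$\|\Theta\|_w=\max_m\Big(|\Theta_m(0)|+\sup_{|\operatorname{Im}z|<w}|\Theta_m'(z)|\Big).$$
The following is proved in Appendix A.

**Proposition 1.** *Let $P\ge\max\{3,L\}$. For every image and every $\Theta\in\mathcal A_w$,*
$$\mathsf E\,\xi(\Theta)^2\le K\sigma^2\,\mathsf E\|\widehat s_\Theta\|^2+\sigma^4P^{-2}\|\Theta\|_w^2,\qquad K=Cw^{-2}\log^2P .$$

Applied to the difference of two estimators, this says that SURE compares them more accurately when their outputs are close.

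## IV. Oracle Inequalities

### A. Case of a finite expansion

**Proposition 2.** *Let $\mathcal C$ be a nonempty convex subset of an $I$-dimensional subspace of $\mathcal A_w$. Assume that $\|\Theta\|_w\le\beta$ on $\mathcal C$, with $\beta\ge1$, and let $P\ge\max\{3,D,L,I\}$. For every image, there is a random variable $X\ge0$ such that, simultaneously for all $\widehat\Theta\in\mathcal C$,*
$$\mathcal L(\widehat\Theta)-\inf_{\mathcal C}\mathcal L\le X+2\Big(\mathcal S(\widehat\Theta)-\inf_{\mathcal C}\mathcal S\Big),\tag{2}$$
*and*
$$\mathsf EX\le C\sigma^2\big(Iw^{-2}\log^2P+\beta^2(I+\log P)\big).$$

The proof is in Appendix B.

**Remark 1.** Both expansions used in [1] belong to $\mathcal A_w$ for a suitable $w$ and have $I\le2M$. If their weights are confined to a fixed box, the SURE minimizer has an expected excess loss $O(\sigma^2M\log^2P)$. The comparison is with the best weights in that box for the realized noise. No conditioning assumption on the Gram matrix of the expansion is needed.

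### B. Case of arbitrary estimating functions

For $b\ge1$, let $\mathcal F_b$ consist of all $\Theta$ of the form
$$\Theta_m(t)=c_mt+\theta_m(t),\qquad |c_m|\le b,\qquad \sup_{u\in\mathbb R}\mathsf E\,\theta_m(u+\zeta)^2\le b^2,$$
where the $\theta_m$ are Borel functions. This class contains the hard and soft thresholding rules with thresholds up to $b$. It also contains every scalar rule whose maximal quadratic risk is at most $(b-1)^2$. Note that $\mathcal S$ is not an unbiased risk estimate on this class.

Define
$$\rho=\max\{|\langle u_\ell,u_j\rangle|:\ \ell\ne j,\ \langle v_\ell,v_j\rangle\ne0\},$$
with $\rho=0$ if the set is empty.

**Assumption 1.** We have $\rho<1$, and a number $P$ is known such that
$$P\ge\max\big\{3,\;D,\;L,\;b,\;(1-\rho)^{-1},\;\|\widetilde h*s\|/\sqrt\gamma\big\}.$$

We set $\Lambda=\log P+(1-\rho)^{-1}$. There is no formula for the best element of $\mathcal F_b$, but it can always be matched by analytic functions (see Appendix C).

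**Proposition 3.** *Under Assumption 1, for every $\Theta\in\mathcal F_b$ there exists $\Theta^*$, with $\Theta^*_m(t)=c_mt+\theta^*_m(t)$, such that*
$$\mathcal R(\Theta^*)\le\mathcal R(\Theta)+C\sigma^2 .$$
*Each $\theta_m^*$ is real on $\mathbb R$, holomorphic on a neighborhood of the strip $|\operatorname{Im}z|\le\tau=c\Lambda^{-3/2}$, and bounded on this strip by $Cb\Lambda^{3/4}$.*

This suggests an expansion on narrow Gaussian bumps. Given a constant $C_0$, put
$$w=\frac1{C_0\Lambda^2},\qquad \kappa=\frac{w}{4\sqrt\Lambda},\qquad f_j(t)=\kappa\,g_w(t-j\kappa),\quad j\in\mathbb Z,$$
and consider
$$\Theta_m(t)=c_mt+\sum_ja_{m,j}f_j(t),\qquad |c_m|\le b,\quad |a_{m,j}|\le C_0\,b\,\Lambda^{3/4}.\tag{3}$$
We set $a_{m,j}=0$ unless $|j\kappa-x_\ell|\le1$ for some $\ell\in\mathbb K_m$. Let $\widehat\Theta$ be a measurable minimizer of $\mathcal S$ over the remaining weights. It solves a convex quadratic program with box constraints and $O(L\Lambda^{5/2})$ variables.

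The cost of learning depends on the number of unit intervals occupied by the noiseless coefficients:
$$\mathcal N(s)=\sum_{m=1}^M\operatorname{card}\{\lfloor\mu_\ell\rfloor:\ell\in\mathbb K_m\}.$$
We can now state the main result (see Appendix D).

**Proposition 4.** *There is an absolute constant $C_0$ such that, under Assumption 1,*
$$\mathsf E\,\mathcal L(\widehat\Theta)\le\inf_{\Theta\in\mathcal F_b}\mathcal R(\Theta)+C\,\sigma^2b^2\,\mathcal N(s)\,\Lambda^9 .\tag{4}$$

**Remark 2.**

(i) Suppose that all frequencies are retained and that $|H|$ is bounded below. Suppose also that the blur and the analysis and synthesis filters are fixed and summable, and that no two shifted analysis filters are proportional. On the infinite grid, the correlations between distinct coefficients have modulus less than one and vanish at infinity. Their periodized versions converge uniformly as the sides of the image grow, so $\rho$ stays away from one. For bounded pixel values, $\sigma$ and $\mathcal N(s)$ stay bounded, and we can take $P=O(D)$. For fixed $b$, the excess error per pixel is thus $O(D^{-1}\log^9D)$.

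(ii) The infimum in (4) is specific to the image. The bound therefore also compares $\widehat\Theta$ with any element of $\mathcal F_b$ learned from an independent set of clean images, however large.

The factor $\mathcal N(s)$ cannot be avoided.

**Proposition 5.** *Let $H\equiv1$, $\gamma=1$, $M=1$ and $b=3\sqrt{\log D}$, and use the pixel basis for analysis and synthesis. For large $D$, every $1\le k<D$ and every estimator $\widehat s$, there is an image with $\mathcal N(s)=k+1$ and $\|s\|\le D^2$ such that*
$$\mathsf E\|\widehat s-s\|^2\ge\inf_{\mathcal F_b}\mathcal R+c\,\mathcal N(s).$$

*Proof.* For $1\le j\le k$, give pixel $j$ the value $(2b+2)j+\epsilon_j$, where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. Set the other pixels to zero. The Bayes risk under this prior is $c'k$ for an absolute constant $c'>0$.

For each such image, let $\Theta(t)$ be the pixel value within distance $b$ of $t$ if there is one, and $t$ otherwise. Then $|\Theta(t)-t|\le b$, so $\Theta\in\mathcal F_b$. Its risk is at most $4D\,\mathsf E[\zeta^2\mathbf 1_{\{|\zeta|>b\}}]$, which tends to zero. ∎

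## V. Comparison with Convex Regularization

One might expect bounds like Proposition 2 to hold for every stable restoration method, in particular for penalized least squares with a convex penalty. This is false, even without blur.

Let $H\equiv1$ and view images as $N\times N$ matrices, so that $D=N^2$. By rescaling, take $\gamma=2$. Consider nuclear norm regularization over symmetric positive semidefinite matrices:
$$\widehat s_t=\arg\min_{S\succeq0}\ \tfrac12\|r-S\|_F^2+t\|S\|_* .$$
This is a nonexpansive function of $r$. SURE is commonly used to tune estimators of this type [16].

**Proposition 6.** *Let $t_0=3\sqrt N$ and $t_1=2\sqrt N-1$. For all sufficiently large $N$ and every estimator $\widehat s$, possibly randomized,*
$$\sup_s\Big\{\mathsf E\|\widehat s-s\|_F^2-\min_{i\in\{0,1\}}\mathsf E\|\widehat s_{t_i}-s\|_F^2\Big\}\ge c\,D^{1/16}.$$
*The supremum may be restricted to matrices $s\succeq0$ of rank at most one with $\|s\|_F^2\le N$.*

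The proof is in Appendix E.

**Remark 3.** The estimator $\widehat s$ need not select or combine the two candidates. The cost of competing with two estimators is $O(1)$ for affine estimators of bounded norm [13], and $O(\log^2D)$ for analytic frame shrinkage under the conditions of Proposition 2. For convex regularization, it can be polynomial.

## VI. Conclusions

Under Assumption 1, one degraded image suffices to learn shrinkage functions in a redundant frame that are nearly as good as the best ones in $\mathcal F_b$. Two facts explain this. The optimal functions can be taken analytic, and on analytic functions the variance of SURE is controlled by the energy of the output. Convexity of a variational criterion does not give the same protection.

We have not optimized the constants or the power of $\Lambda$, and we make no claim about numerical performance. The bound deteriorates as $\rho$ approaches one, which happens for undecimated transforms of growing depth. We do not know the best exponent in Proposition 6.

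## Appendix A: Proof of Proposition 1

Write $F=\widehat s_\Theta$, viewed as a function of $\eta$. The second order Stein identity for Lipschitz maps ([15, Theorem 2.1]; see also [1, Proposition 2]) gives
$$\mathsf E\,\xi(\Theta)^2=\mathsf E\|A^\top F\|^2+\mathsf E\operatorname{tr}\big((A^\top\nabla F)^2\big)\le\mathsf E\|F\|^2+\mathsf E\|\nabla F\|_F^2 .\tag{5}$$

Let $k=\lceil2\log P\rceil+1$. Cauchy's inequality gives $|\Theta_m^{(k)}|\le(k/w)^{k-1}\|\Theta\|_w$ on $\mathbb R$. Since $\nabla^kF=\sum_\ell\Theta^{(k)}_{m(\ell)}(x_\ell)\,v_\ell\otimes u_\ell^{\otimes k}$, we get
$$\|\nabla^kF\|_F\le L(k/w)^{k-1}\|\Theta\|_w .$$

Let $e_j$ be the squared $L^2$ norm of the degree $j$ part of the Hermite expansion of $F$. For every $i\ge0$,
$$\mathsf E\|\nabla^iF\|_F^2=\sum_jj(j-1)\cdots(j-i+1)\,e_j .$$
Put $K_0=2\mathrm e^2k^2/w^2\ge2k$. For $j>K_0$, we have $j(j-1)\cdots(j-k+1)\ge j(K_0/2)^{k-1}$. Splitting $\sum_jje_j$ at $K_0$ yields
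$$\mathsf E\|\nabla F\|_F^2\le K_0\,\mathsf E\|F\|^2+(2/K_0)^{k-1}\,\mathsf E\|\nabla^kF\|_F^2 .$$
The last term is at most $L^2\mathrm e^{-2(k-1)}\|\Theta\|_w^2\le P^{-2}\|\Theta\|_w^2$. Together with (5), this proves the claim with $K=K_0+1$.

## Appendix B: Proof of Proposition 2

Let $\mathcal V$ be the subspace, and put $\epsilon=\mathcal S(\widehat\Theta)-\inf_{\mathcal C}\mathcal S$. Take $\Theta\in\mathcal C$ and $\Delta=\widehat\Theta-\Theta$. Since $\mathcal C$ is convex and $\mathcal S$ is quadratic,
$$\mathcal S(\widehat\Theta)-\epsilon\le\mathcal S\Big(\frac{\widehat\Theta+\Theta}2\Big)=\frac{\mathcal S(\widehat\Theta)+\mathcal S(\Theta)}2-\frac{\|\widehat s_\Delta\|^2}4 .$$
Hence (2) holds with
$$X=\sup\Big\{2\xi(\Delta)-\tfrac12\|\widehat s_\Delta\|^2:\ \Delta\in\mathcal V,\ \|\Delta\|_w\le2\beta\Big\}.$$

*The linear term.* Set $q(\Delta)=(\mathsf E\|\widehat s_\Delta\|^2)^{1/2}$. By John's theorem, $\mathcal V$ has a Euclidean norm satisfying $I^{-1/2}\|\Delta\|_w\le|\Delta|\le\|\Delta\|_w$. Since $I\le P$, Proposition 1 gives
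$$\mathsf E\,\xi(\Delta)^2\le K\big(q(\Delta)^2+|\Delta|^2\big).$$
Let $\Xi$ be the norm of the linear form $\xi$ with respect to the Euclidean norm $(q^2+|\cdot|^2)^{1/2}$. Summing over an orthonormal basis gives $\mathsf E\,\Xi^2\le IK$.

*The quadratic term.* Put $x=\log(2\cdot17^IP^2)$ and $R=8(1+\sqrt{2x})$. We claim that, with probability at least $1-P^{-2}$,
$$q(\Delta)\le\max\{2\|\widehat s_\Delta\|,\ R\|\Delta\|_w\}\qquad\text{for all }\Delta\in\mathcal V.\tag{6}$$

The unit sphere of the norm $p=\max\{q,R\|\cdot\|_w\}$ has a $1/8$-net with at most $17^I$ points. At each net point, $\|\widehat s_\Delta\|$ is a $(1/R)$-Lipschitz function of $\eta$. Its mean is within $1/R$ of $q(\Delta)$, by the Gaussian Poincaré inequality. Gaussian concentration and a union bound show that, with the stated probability, $\big|\|\widehat s_\Delta\|-q(\Delta)\big|\le1/8$ on the whole net.

On this event, $S=\sup_{p(\Delta)=1}\|\widehat s_\Delta\|$ satisfies $S\le9/8+S/8$, so $S\le9/7$. Every $\Delta$ on the sphere then satisfies
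$$q(\Delta)\le\|\widehat s_\Delta\|+\tfrac14+\tfrac9{56}\le\|\widehat s_\Delta\|+\tfrac12 .$$
If $q(\Delta)=1$, this gives $q(\Delta)\le2\|\widehat s_\Delta\|$. Otherwise $q(\Delta)<1=R\|\Delta\|_w$. The claim follows by homogeneity.

*Conclusion.* On the event (6), for $\|\Delta\|_w\le2\beta$,
$$\xi(\Delta)\le\Xi\,\big(2\|\widehat s_\Delta\|+2\beta(R+1)\big).$$
Therefore $X\le10\,\Xi^2+2\beta^2(R+1)^2$ on this event.

In all cases, (1) gives $|\xi(\Delta)|\le\|\eta\|\,\|\widehat s_\Delta\|+2\beta L$, hence $X\le2\|\eta\|^2+4\beta L$. By the Cauchy–Schwarz inequality, the complement of (6) contributes at most $C\beta$ to $\mathsf EX$. Since $R^2\le C(I+\log P)$, the result follows.

## Appendix C: Proof of Proposition 3

Keep the slopes $c_m$ fixed and set $e=\sum_\ell c_{m(\ell)}x_\ell v_\ell-\underline s$. We regard the risk as a function of $\theta$, namely $\mathcal R(\theta)=\mathsf E\|e+\widehat s_\theta\|^2$.

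Assumption 1 gives $|\mu_\ell|\le P$ and $\|\underline s\|\le P$. Hence $\mathcal R\le CP^6$ on $\mathcal F_b$. By the triangle inequality in $L^2$, for any $\theta$ and $\bar\theta$,
$$\mathcal R(\theta)\le CP^6\ \text{ and }\ \max_\ell\mathsf E(\theta-\bar\theta)_{m(\ell)}(x_\ell)^2\le CP^{-8}\quad\Longrightarrow\quad|\mathcal R(\theta)-\mathcal R(\bar\theta)|\le C.\tag{7}$$

*Step 1: truncation.* Let $T_1^2=40\log P$. Define $\theta_m^\circ$ to equal $\theta_m$ within distance $T_1$ of $\{\mu_\ell:\ell\in\mathbb K_m\}$, and zero elsewhere. For $|t|>T_1$, we have $g(t)\le\sqrt2\,\mathrm e^{-T_1^2/4}(g*g)(t)$. Thus
$$\mathsf E(\theta-\theta^\circ)_{m(\ell)}(x_\ell)^2\le\sqrt2\,b^2P^{-10},$$
and (7) gives $\mathcal R(\theta^\circ)\le\mathcal R(\theta)+C$.

The integral of $\theta_m^2$ over any interval of length 2 is at most $b^2/g(1)$. Therefore $\sum_m\|\theta^\circ_m\|_2^2\le Cb^2LT_1\le Cb^2P^2$.

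*Step 2: a penalized oracle.* Put $k=\lceil\log P\rceil\ge2$. For $\vartheta\in L^2(\mathbb R)^M$, let $\nu_m=b^{-2}\,g*\vartheta_m^2$ and
$$\mathcal J(\vartheta)=\mathcal R(\vartheta)+P^{-2}\sum_m\int(\nu_m+\nu_m^k)\,du .$$
We have $\int\nu_m=b^{-2}\|\vartheta_m\|_2^2$ and $\sup\nu_m\le b^{-2}\|\vartheta_m\|_2^2$. Hence $\mathcal J$ is continuous, convex and coercive, and it has a minimizer $\theta^*$.

At $\theta^\circ$ we have $\nu_m\le1$, so the penalty is at most $C$. It follows that
$$\mathcal R(\theta^*)\le\mathcal J(\theta^*)\le\mathcal R(\theta)+C .$$
From now on, $\nu_m$ refers to $\theta^*$. The last display gives
$$\int(\nu_m+\nu_m^k)\,du\le CP^8,\qquad\|\theta_m^*\|_2\le CP^5 .\tag{8}$$

For $|t|\le1$, we have $g(u-t)+g(u+t)\ge2\mathrm e^{-1/2}g(u)$. With Jensen's inequality and (8), this yields
$$\nu_m(u)\le\frac{\mathrm e^{1/2}}2\int_{-1}^1\nu_m(u+t)\,dt\le\mathrm e^{1/2}(CP^8)^{1/k}\le C .\tag{9}$$

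*Step 3: the optimality equation.* Differentiating $\mathcal J$ with respect to $\vartheta_m$ gives $W_m\theta_m^*=V_m$ almost everywhere. Here
$$W_m=(bP)^{-2}+g*\pi_m,\qquad \pi_m=\sum_{\ell\in\mathbb K_m}\|v_\ell\|^2\delta_{\mu_\ell}+k(bP)^{-2}\nu_m^{k-1}(u)\,du,$$
and
$$V_m(t)=-\sum_{\ell\in\mathbb K_m}g(t-\mu_\ell)\,\mathsf E\Big[\langle v_\ell,e\rangle+\sum_{j\ne\ell}\langle v_\ell,v_j\rangle\,\theta^*_{m(j)}(x_j)\ \Big|\ x_\ell=t\Big].$$

Since $\nu_m^{k-1}\le\nu_m+\nu_m^k$, the positive measure $\pi_m$ has mass at most $CP^7$. In particular, $W_m$ is entire. For $z=t+\mathrm iy$,
$$g(z-u)=g(t-u)\,\mathrm e^{y^2/2}\,\mathrm e^{-\mathrm iy(t-u)} .$$
Let $T_2\ge1$ and $|y|\le1/T_2$. This quantity has a nonnegative real part when $|t-u|\le T_2$, and modulus at most $\mathrm e^{1/2}g(T_2)$ otherwise. Taking $T_2=C\sqrt{\log P}$ with $C$ large, we obtain
$$\operatorname{Re}W_m(z)\ge P^{-4}/2 .$$

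Now consider $V_m$, and write $\varrho=\langle u_\ell,u_j\rangle$. Given $x_\ell=t$, the variable $x_j$ is normal with mean $\mu_j+\varrho(t-\mu_\ell)$ and variance $\alpha^2=1-\varrho^2$. The conditional expectation of $\langle v_\ell,e\rangle$ is therefore affine in $t-\mu_\ell$, with coefficients bounded by $CP^3$.

Every other nonzero term has $\alpha^2\ge1-\rho\ge1/P$. Its conditional expectation involves
$$(g_\alpha*\theta^*_{m(j)})\big(\mu_j+\varrho(t-\mu_\ell)\big).$$
This function is entire in $t$. When the imaginary part $y$ of $t$ satisfies $y^2\le1-\rho$, its modulus is at most $\mathrm e^{1/2}\|g_\alpha\|_2\|\theta^*_{m(j)}\|_2\le CP^6$. Thus $|V_m|\le CP^8$ on that strip.

We may therefore take $\theta^*_m=V_m/W_m$. This function is holomorphic near the strip $|\operatorname{Im}z|\le\tau_0=c\Lambda^{-1/2}$, and bounded on it by $CP^{12}$.

*Step 4: the bound on a narrower strip.* Let $\psi$ be complex-valued with $\mathsf E|\psi(\zeta)|^2\le1$. The holomorphic function $z\mapsto\mathsf E[\theta_m^*(z+\zeta)\psi(\zeta)]$ is bounded by $CP^{12}$ on the strip. By (9), it is bounded by $Cb$ on the real axis.

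Put $\tau=\tau_0/(2\Lambda)$. For $|\operatorname{Im}z|\le2\tau$, the three lines theorem bounds this function by $Cb(CP^{12})^{1/\Lambda}\le Cb$. Taking the supremum over $\psi$ gives $\mathsf E|\theta^*_m(z+\zeta)|^2\le Cb^2$, hence
$$\int_{-1}^1|\theta_m^*(z+t)|^2\,dt\le Cb^2\qquad(|\operatorname{Im}z|\le2\tau).$$
The mean value inequality on discs of radius $\tau$ now gives $|\theta_m^*(z)|^2\le Cb^2/\tau$ for $|\operatorname{Im}z|\le\tau$, as required.

## Appendix D: Proof of Proposition 4

Let $\mathcal C_\infty$ be the class (3) with all indices $j\in\mathbb Z$ allowed. Fix $\Theta\in\mathcal F_b$, and take $\Theta^*$ from Proposition 3.

*Step 1: approximation by bumps.* Put $U=4\sqrt\Lambda$, so that $\kappa=w/U$. Let $b^*=Cb\Lambda^{3/4}$ be the bound on $\theta^*_m$. Choose $C_0\ge10$ so large that $wU\le\tau/2$ and $b^*\le C_0b\Lambda^{3/4}$. Define
$$a_m(z)=\mathsf E\big[\theta_m^*(z+\mathrm iw\zeta)\,\mathbf 1_{\{|\zeta|\le U\}}\big].$$
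This function is real on $\mathbb R$. It is holomorphic and bounded by $b^*$ on $|\operatorname{Im}z|\le\tau/2$.

For real $t$ and an independent copy $\zeta'$ of $\zeta$,
$$(g_w*a_m)(t)=\mathsf E\big[\theta_m^*\big(t+w(\zeta'+\mathrm i\zeta)\big)\,\mathbf 1_{\{|\zeta|\le U\}}\big].$$
By the mean value property, the disc $\zeta^2+\zeta'^2\le U^2$ contributes $(1-\mathrm e^{-U^2/2})\,\theta_m^*(t)$. Hence $|g_w*a_m-\theta_m^*|\le2b^*\mathrm e^{-U^2/2}$ on $\mathb R$.

Shifting the contour by $wU$ shows that the Fourier transform of $u\mapsto a_m(u)g_w(t-u)$ has modulus at most $b^*\exp(U^2/2-wU|\omega|)$ at frequency $\omega$. Poisson summation then gives
$$\Big|\sum_ja_m(j\kappa)f_j(t)-(g_w*a_m)(t)\Big|\le2b^*\sum_{i\ge1}\mathrm e^{U^2/2-2\pi iU^2}\le Cb^*\mathrm e^{-U^2/2}.$$

Let $\Theta^\dagger\in\mathcal C_\infty$ have slopes $c_m$ and weights $a_m(j\kappa)$. It differs uniformly from $\Theta^*$ by at most $Cb^*\mathrm e^{-8\Lambda}\le CP^{-6}$. By (7),
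$$\mathcal R(\Theta^\dagger)\le\mathcal R(\Theta)+C .\tag{10}$$

*Step 2: a deterministic finite expansion.* We have $\sum_j|f_j(t+\mathrm iy)|\le2\exp(y^2/2w^2)$. By Cauchy's inequality, every element of $\mathcal C_\infty$ has norm $\|\cdot\|_w$ at most $\beta=Cb\Lambda^{11/4}$.

Put $T=10\sqrt{\log P}$. For $\Psi\in\mathcal C_\infty$, let $\Psi^\flat$ be obtained by deleting, in each subband, the bumps centered farther than $T+1$ from all the $\mu_\ell$ of that subband. The convex set $\mathcal C=\{\Psi^\flat:\Psi\in\mathcal C_\infty\}$ is deterministic. It spans a space of dimension
$$I\le C\,\mathcal N(s)\,T/\kappa\le C\,\mathcal N(s)\,\Lambda^3\le CP^4 .$$
Proposition 2, applied with $\max\{P,I\}$ in place of $P$, provides $X$ with
$$\mathsf EX\le C\,\mathcal N(s)\Lambda^3\big(\Lambda^6+b^2\Lambda^{11/2}\big)\le Cb^2\,\mathcal N(s)\,\Lambda^9 .\tag{11}$$

*Step 3: deleted bumps are negligible.* If $|t-j\kappa|>1$, then
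$$|f_j(t)|+|f_j'(t)|\le Cw^{-1}\mathrm e^{-1/(8w^2)}\,\kappa\,g_{\sqrt2w}(t-j\kappa).$$
Moreover, $1/w\ge T$.

Two deletions concern us: the map $\Psi\mapsto\Psi^\flat$, and the data-dependent deletion in the definition of $\widehat\Theta$. When $\max_\ell|x_\ell-\mu_\ell|\le T$, both remove only bumps centered farther than 1 from all observed coefficients of their subband. Hence, for every $\Psi\in\mathcal C_\infty$, either deletion changes $\Psi_{m(\ell)}(x_\ell)$ and $\Psi'_{m(\ell)}(x_\ell)$ by at most
$$\epsilon=C\beta\big(\mathrm e^{-T^2/8}+\mathbf 1_{\{\max_\ell|x_\ell-\mu_\ell|>T\}}\big).$$

Both $\|\widetilde r\|$ and $\|\widehat s_\Psi\|$ are at most $CL\beta(P+\|\eta\|)$. Either deletion therefore changes $\mathcal L$ and $\mathcal S$ by at most
$$Y=CL^2\beta\,\epsilon\,(P+\|\eta\|).$$
Since $\beta\le CP^4$ and $\mathsf E\epsilon^2\le C\beta^2P\,\mathrm e^{-T^2/4}$, we have $\mathsf EY\le CP^{12}\mathrm e^{-T^2/8}\le C$.

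*Step 4: conclusion.* Step 3 gives
$$\mathcal S(\widehat\Theta^\flat)\le\mathcal S(\widehat\Theta)+Y\le\inf_{\mathcal C_\infty}\mathcal S+2Y\le\inf_{\mathcal C}\mathcal S+2Y .$$
Applying (2) to $\widehat\Theta^\flat$ and using Step 3 twice more, we obtain
$$\mathcal L(\widehat\Theta)\le\mathcal L(\Theta^\dagger)+X+6Y .$$
Take expectations and use (10) and (11). Since $\Theta\in\mathcal F_b$ was arbitrary, (4) follows.

## Appendix E: Proof of Proposition 6

For symmetric $s$, write $Y=(r+r^\top)/2=s+W$. The matrix $W$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance one. The regularized estimator is $\widehat s_t=(Y-t)_+$, where the positive part acts on the eigenvalues. We list eigenvalues in decreasing order.

We compare $s=0$ with the prior
$$s=\mu vv^\top,\qquad \mu=\sqrt N-N^{1/4},$$
where $v$ is uniform on the unit sphere and independent of the noise.

We use the following consequence of eigenvalue rigidity [19, Theorems 2.1 and 2.2]. For large $N$, with probability at least $1-N^{-10}$, both of these statements hold:

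- all eigenvalues of $W$ lie in $J_N=[-2\sqrt N-N^{-1/10},\,2\sqrt N+N^{-1/10}]$;
- the number of eigenvalues in each half-line is within $N^{1/10}$ of its mass under $\omega_N(d\lambda)=(2\pi)^{-1}\sqrt{(4N-\lambda^2)_+}\,d\lambda$.

On this event, integration by parts gives, for every $f$ continuous and monotone on $J_N$,
$$\Big|\operatorname{tr}f(W)-\int f\,d\omega_N\Big|\le2N^{1/10}\sup_{J_N}|f| .\tag{12}$$
At $\lambda=2\sqrt N-u$ with $u\ge0$, the density of $\omega_N$ is at most $N^{1/4}\sqrt u/\pi$.

*Step 1: the size of the estimators.* Let $Z$ be standard Gaussian in $\mathbb R^N$. On the unit sphere, the increments of $x^\top Wx$ have no larger variance than those of $2\langle Z,x\rangle$. The Sudakov–Fernique inequality for processes with equal means [20] gives
$$\mathsf E\lambda_1(Y)\le\mathsf E\sup_{\|x\|=1}\big\{\mu\langle x,v\rangle^2+2\langle Z,x\rangle\big\}\le2\sqrt N+C .$$
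The last step splits $x$ along $v$ and uses $2\sqrt{1-q^2}\le2-q^2$, $\mu\le\sqrt N$ and $\mathsf E(\|Z\|-\sqrt N)_+\le C$. The same bound holds for $\mu=0$.

By Gaussian concentration, $\mathsf E(\lambda_1(Y)-t_1)_+^2\le C$, and the risk of $\widehat s_{t_0}$ at $s=0$ tends to zero.

Interlacing gives $\lambda_{i+1}(Y)\le\lambda_i(W)$. Apply (12) to $f(\lambda)=(\lambda-t_1)_+^2$. The exceptional event is negligible because $\mathsf E\|W\|_F^4\le CN^4$. We obtain
$$\limsup_N\,N^{-1/4}\,\mathsf E\|\widehat s_{t_1}\|_F^2\le\frac1\pi\int_0^1(1-u)^2\sqrt u\,du .\tag{13}$$

*Step 2: the correlation with the image.* Let $e_i$ be orthonormal eigenvectors of $Y$, and set
$$\nu_N=N^{1/4}\sum_i\langle e_i,v\rangle^2\,\delta_{2\sqrt N-\lambda_i(Y)} .$$
Fix $x>0$, and put $z=2\sqrt N+x$ and $G=v^\top(z-W)^{-1}v$.

Work on the rigidity event. By (12), the conditional mean of $G$ given $W$ is
$$\frac{z-\sqrt{z^2-4N}}{2N}+O(N^{-9/10}).$$
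Its conditional variance is at most $2N^{-2}\operatorname{tr}(z-W)^{-2}=O(N^{-7/4})$. The implied constants depend on $x$. Consequently,
$$\sqrt N\,G=1-N^{-1/4}\big(\sqrt x+o_{\mathsf P}(1)\big),\qquad 1-\mu G=N^{-1/4}\big(1+\sqrt x+o_{\mathsf P}(1)\big).$$

In particular, $z-Y$ is positive definite with probability tending to one. The Sherman–Morrison formula then gives, in probability,
$$\int\frac{\nu_N(du)}{x+u}=\frac{N^{1/4}G}{1-\mu G}\longrightarrow\frac1{1+\sqrt x}=\int_0^\infty\frac{\nu(du)}{x+u},\qquad \nu(du)=\frac{\sqrt u\,du}{\pi(1+u)} .$$

Every subsequence has a further subsequence along which these statements hold almost surely for all rational $x>0$. Along it, the measures $\nu_N(du)/(1+u)$ eventually live on the compact interval $[-1/2,\infty]$ and have bounded mass. Any limit point is supported on $[0,\infty]$. It has no mass at infinity, because $1/(1+\sqrt x)\to0$ as $x\to\infty$. By uniqueness of Stieltjes transforms, it equals $\nu(du)/(1+u)$.

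Hence $\int(1-u)_+\,d\nu_N$ converges in probability to $\int(1-u)_+\,d\nu$. Since $\langle\widehat s_{t_1},s\rangle=\mu N^{-1/4}\int(1-u)_+\,d\nu_N$, Fatou's lemma and (13) give
$$\liminf_N\,N^{-1/4}\,\mathsf E\big[\|s\|_F^2-\|\widehat s_{t_1}-s\|_F^2\big]\ge\frac1\pi\int_0^1(1-u)\sqrt u\,\Big(\frac2{1+u}-1+u\Big)du>0 .\tag{14}$$

*Step 3: the cost of achieving this gain.* Let $d$ be the supremum in the proposition, restricted as stated. We may assume that it is finite. Write $\mathsf E_0$ for expectation under $s=0$. Step 1 gives $\mathsf E_0\|\widehat s\|_F^2\le d+1$ for large $N$.

The likelihood ratio of $s$ with respect to zero is $\ell_s=\exp(\langle r,s\rangle/2-\|s\|_F^2/4)$. Let $s'=\mu v'v'^\top$ be an independent draw from the prior. By the Cauchy–Schwarz inequality,
$$\big(\mathsf E\langle\widehat s,s\rangle\big)^2=\big(\mathsf E_0\langle\widehat s,\mathsf E_v[s\,\ell_s]\rangle\big)^2\le(d+1)\,\mathsf E\big[\langle s,s'\rangle\,\mathrm e^{\langle s,s'\rangle/2}\big].$$

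Put $\alpha=\mu^2/N$, so that $1-\alpha\ge N^{-1/4}$ and $\langle s,s'\rangle=\alpha N\langle v,v'\rangle^2$. Each moment of $N\langle v,v'\rangle^2$ is at most the corresponding moment of $\zeta^2$. The last expectation is therefore at most
$$\mathsf E\big[\alpha\zeta^2\mathrm e^{\alpha\zeta^2/2}\big]=\alpha(1-\alpha)^{-3/2}\le N^{3/8}.$$

Average the excess risk of $\widehat s$ over $\widehat s_{t_1}$ with respect to the prior. By (14),
$$cN^{1/4}\le d+2\,\mathsf E\langle\widehat s,s\rangle\le d+2N^{3/16}\sqrt{d+1}.$$
For large $N$, this forces $d\ge cN^{1/8}=cD^{1/16}$.
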